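# Conformal capacity and the entropy of inflow control for the Navier–Stokes equations with mixed boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different velocity measurements, up to an error $\varepsilon$, can be produced by varying the inflow of a steady Navier–Stokes flow. Consider a Lipschitz vessel in $\mathbb R^n$, $n=2,3$, with a no-slip wall and a do-nothing outlet. For every $H^1$-bounded family of flows, the logarithm of this number is at most $(c_n\,\mathrm{cap}+o(1))\log^n(1/\varepsilon)$. Here $c_2=1/\pi$, $c_3=1/(4\pi)$, and cap is the conformal capacity between the inlet and the measurements. Near a nondegenerate and suitably smooth flow, equality holds in every piecewise smooth planar vessel. It also holds in three dimensions for data on cross sections, if the segment before the first section is conformally a cylinder. For other smooth tubular segments we obtain the order $\log^3(1/\varepsilon)$. In the cases of equality we also find the logarithmic asymptotics of the singular values of the linearized control problem.

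**AMS** 35Q30, 41A46, 49N45, 76D55.

## 1 Introduction

In blood flow simulations the velocity at the entrance of the computational domain is rarely known, and it is often recovered from measurements taken further downstream. Guerra, Sequeira and Tiago [GST14] studied this procedure for the system

$$
\begin{cases}
-\nu\Delta u+u\cdot\nabla u+\nabla p=f,\quad \nabla\cdot u=0&\text{in }\Omega,\\
u=g\ \text{ on }\Gamma_{in},\qquad u=0&\text{on }\Gamma_{wall},\\
\nu\partial_{\mathbf n}u-p\mathbf n=0&\text{on }\Gamma_{out},
\end{cases}\tag{1.1}
$$

and the cost functional

$$
J(u,g)=\beta_1\int_{\Omega_{part}}|u-u_d|^2+\beta_2\int_{\Gamma_{in}}|g|^2+\beta_3\int_{\Gamma_{in}}|\nabla_sg|^2 .
$$

They considered the problem $(P)$ of minimizing $J$ over a small ball of inflows in $H^1_0(\Gamma_{in})$. They established the existence of a minimizer when $\Omega_{part}$ is the whole vessel, a union of cross sections, or a union of subdomains.

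It is natural to ask how much these data can say about the inflow. Are several sections better than one? Is a volume better than a section? What is lost across a stenosis? We measure the information by the Kolmogorov entropy $H_\varepsilon$, the logarithm of the least number of sets of diameter at most $2\varepsilon$ in $L^2(\Omega_{part})$ that cover all the attainable data. For measurements away from the inlet, the answer involves the conformal capacity

$$
\mathrm{cap}(K)=\inf\Big\{\int_\Omega|\nabla h|^n\,dx:\ h\in\mathrm{Lip}(\mathbb R^n),\ h\le0\text{ on }\Gamma_{in},\ h\ge1\text{ on }K\Big\},
$$

in which the wall and the outlet act as insulators. We study the law

$$
H_\varepsilon\sim c_n\,\mathrm{cap}(\Omega_{part})\,\log^n\frac1\varepsilon\quad(\varepsilon\to0),\qquad c_2=\frac1\pi,\quad c_3=\frac1{4\pi}.\tag{1.2}
$$

Here we prove that the upper bound in (1.2) holds in every Lipschitz vessel, for every $H^1$-bounded family of solutions, without smallness or uniqueness (Theorem 3.1). For a ball of inflows around a nondegenerate flow, smooth in the sense of Section 5, we prove equality in two cases:

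- all piecewise smooth planar vessels, with data on sections or on subdomains (Theorem 5.1);
- three-dimensional vessels with data on sections, when the segment before the first section is conformally a cylinder, for instance straight, conical or circularly bent (Theorem 5.2).

In these cases the leading term does not depend on the viscosity, the force or the flow. Moreover, the first section gives the same leading term as the whole volume downstream of it. For a general smooth tubular segment in three dimensions we obtain the order $\log^3(1/\varepsilon)$, but we do not decide whether the constant is attained.

The model for (1.2) is Kolmogorov's problem for holomorphic functions [KT59]. In one variable the entropy is asymptotic to $\frac1{2\pi}\mathrm{cap}\,\log^2(1/\varepsilon)$, by work of Erokhin, Babenko, Widom [W72] and others; see [BN22] for the history and for several variables. For linear elliptic equations, the widths of restricted solutions were bounded by $\exp(-ck^\alpha)$, with $\alpha$ essentially $1/(n+1)$ in [BL11], $\alpha=1/n$ in [M23], and $\alpha=1/(n-1)$ for scalar equations in [HMP26]. Related instability results are in [KRS21]. For the Navier–Stokes equations, logarithmic stability estimates are proved in [BCD16], and exponential width bounds for small analytic forces in polygons in [R25]. We know of no earlier exact constant for this system, or for the Stokes system in a general vessel.

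Several of our tools are borrowed. Summing Weyl counts over level sets goes back to Li and Wang [LW99], and iterated coverings are standard for attractors [CV02]. Separate Carleman estimates for velocity and pressure come from [FL96], and the splitting of frequencies at a boundary from [LR95]. Carleman estimates give lower bounds for singular values in [KRS21]. The new points are a sharp covering argument that survives the nonlinearity, and a boundary estimate showing that neither the no-slip nor the do-nothing condition lowers the leading term.

Section 2 collects notation and auxiliary results. Sections 3 and 4 contain the upper and the lower bound for the state equation. Section 5 combines them and draws the consequences for $(P)$.

## 2 Notation and some useful results

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded Lipschitz domain. The sets $\Gamma_{in},\Gamma_{wall},\Gamma_{out}$ are disjoint, nonempty and relatively open in $\partial\Omega$, and cover it up to a null set. We take $f\in\mathbf L^{3/2}(\Omega)$ and, after rescaling $u,p,f$, we take $\nu=1$. Note that $c_n$ is the volume of the unit ball of $\mathbb R^{n-1}$ divided by $(2\pi)^{n-1}$.

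A *cross section* is a hypersurface, with boundary on the wall, that cuts $\Omega$ into two Lipschitz domains, one carrying $\Gamma_{in}$ and the other $\Gamma_{out}$. The set $\Omega_{part}$ is a finite union of Lipschitz subdomains, or a finite union of cross sections, and its closure does not meet $\overline\Gamma_{in}$. In the second case $\Omega^+$ denotes the domain downstream of the first section $s_1$, and it contains the other sections. Replacing test functions by $1$ on $\Omega^+$ gives

$$\mathrm{cap}(s_1)=\mathrm{cap}(\Omega_{part})=\mathrm{cap}(\Omega^+).$$

We set

$$W=\{w\in\mathbf H^1(\Omega):w=0\text{ on }\Gamma_{wall}\},\qquad W_0=\{w\in W:w=0\text{ on }\Gamma_{in}\},\qquad Z=W\times L^2(\Omega).$$

For $z=(w,q)$ we write $\mathsf T z=\nabla w-qI$. All systems are understood weakly, with test functions in $W_0$.

**Lemma 2.1.** *For $F\in W_0'$ and $G\in L^2(\Omega)$ there is a unique $z=(w,q)\in W_0\times L^2(\Omega)$ such that $\nabla\cdot w=G$ and $\int\mathsf Tz:\nabla v=\langle F,v\rangle$ for all $v\in W_0$. It satisfies $\|z\|_Z\le C(\|F\|_{W_0'}+\|G\|_{L^2})$. For $G=0$, the solution operator $\mathcal G:\mathbf L^{3/2}(\Omega)\to Z$ is compact.*

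*Proof.* The divergence maps $\mathbf H^1_0$ onto the functions of mean zero, and $W_0$ contains a field with nonzero flux. So it maps $W_0$ onto $L^2$, and the saddle point theory of [GR86, Ch. I] applies. Compactness follows from that of $H^1\subset L^3$. ∎

In particular, a set of weak solutions of (1.1) that is bounded in $\mathbf H^1$ has bounded pressures. The difference of two solutions $u_1,u_2$ solves

$$
\begin{cases}-\Delta w+a_1\cdot\nabla w+w\cdot\nabla a_2+\nabla q=0,\quad\nabla\cdot w=0&\text{in }\Omega,\\ w=0\text{ on }\Gamma_{wall},\qquad\partial_{\mathbf n}w-q\mathbf n=0&\text{on }\Gamma_{out},\end{cases}\tag{2.1}
$$

with $a_i=u_i$. A field $u_0\in\mathbf H^1(\Omega)$ is *nondegenerate* if (2.1), with $a_1=a_2=u_0$, has no nonzero solution in $W_0\times L^2$. Every sufficiently small field is nondegenerate. For such a field and $\iota\in\{0,1\}$, consider

$$
-\Delta w+u_0\cdot\nabla w+w\cdot\nabla u_0+\iota\,w\cdot\nabla w+\nabla q=0,\qquad\nabla\cdot w=0,\qquad w=b\text{ on }\Gamma_{in},\tag{2.2}
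$$

with the boundary conditions of (2.1). By the Fredholm alternative and the implicit function theorem, (2.2) has a unique small solution for each small $b\in\mathbf H^1_0(\Gamma_{in})$. For small $\rho>0$, we denote by $X^\iota_\rho$ the set of these solutions with $\|b\|_{H_0^1}\le\rho$. The difference of two of them solves (2.1) with $a_i=u_0+\iota w_i$.

If $u_0$ solves (1.1), then $u_0+X^1_\rho$ is the local branch of states and $X^0_\rho$ is its linearization. For $f=0$ and $u_0=0$, the set $X_\rho^1$ consists of the small states associated with the control ball of [GST14].

For a pseudometric $d$ on a set $X$, let $H_\varepsilon(X,d)$ be the logarithm of the least number of sets of diameter at most $2\varepsilon$ that cover $X$. Let $\overline{\mathrm e}(X,d)$ and $\underline{\mathrm e}(X,d)$ be the upper and lower limits of $H_\varepsilon(X,d)/\log^n(1/\varepsilon)$. We write $L^2(K)$ for the pseudometric $\|w_1-w_2\|_{L^2(K)}$ on velocities.

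**Lemma 2.2.**

i) $\underline{\mathrm e}(X,d_1+d_2)\le\underline{\mathrm e}(X,d_1)+\overline{\mathrm e}(X,d_2)$.

ii) *Suppose that for each $\theta\in(0,1)$ there are $C$ and a bounded map $\ell:X\to\mathbb R^N$ with $d_1(x,x')\le Cd_2(x,x')^\theta+|\ell(x)-\ell(x')|$. Then $\underline{\mathrm e}(X,d_1)\le\underline{\mathrm e}(X,d_2)$.*

iii) *A finite-dimensional ellipsoid with semiaxes $\sigma_i>r$ is covered by at most $\prod(3\sigma_i/r)$ balls of radius $r$.*

*Proof.* For i) and ii), intersect coverings, and note that a bounded subset of $\mathbb R^N$ has entropy $O(\log(1/\varepsilon))$. For iii), take a maximal $r$-separated subset and compare volumes. ∎

**Lemma 2.3** ([H63, Theorem 8.3.1]). *Let $\phi$ be smooth near the closure of a bounded open set $O$, and suppose that on $\overline O$*

$$
\nabla\phi\ne0,\qquad\phi''(\xi,\xi)+\phi''(\nabla\phi,\nabla\phi)>0\quad\text{whenever }\xi\perp\nabla\phi,\ |\xi|=|\nabla\phi|.\tag{2.3}
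$$

*Then $\sum_{|\gamma|\le2}\tau^{2-|\gamma|}\|e^{\tau\phi}\partial^\gamma v\|_{L^2}\le C\tau^{1/2}\|e^{\tau\phi}\Delta v\|_{L^2}$ for all $v\in C_0^\infty(O)$ and all large $\tau$.*

Condition (2.3) is the positivity of a Poisson bracket on the characteristic set, so it is invariant under conformal changes of the metric. For $n=2$ it means that $\nabla\phi\neq0$ and $\Delta\phi>0$.

## 3 Upper bound for the state equation

Let $K\subset\overline\Omega$ be a set whose closure does not meet $\overline\Gamma_{in}$. Fix $\theta\in(0,1/4)$ and a Lipschitz, piecewise affine function $h$ with $h<0$ on $\overline\Gamma_{in}$ and $h>1$ on $\overline K$. By mollification and interpolation, $h$ and $\theta$ can be chosen so that

$$\mathcal E=(1-3\theta)^{1-n}\int_\Omega|\nabla h|^n$$

is arbitrarily close to $\mathrm{cap}(K)$. Put $\Omega_t=\{x\in\Omega:h(x)>t\}$ and define the Hilbert seminorms

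$$|z|_t=\min\{\|z'\|_Z:\ z'=z\text{ in }\Omega_t\}.$$

We begin with the Stokes system. Let $\mathcal S_t$ be the space of $z=(w,q)\in Z$ such that $\nabla\cdot w=0$ in $\Omega_t$ and $\int\mathsf Tz:\nabla v=0$ for every $v\in W_0$ that vanishes outside $\Omega_t$.

**Lemma 3.1.** *There is $C_1\ge1$ with the following property. Let $R\ge1$ be an integer, let $M$ be a large integer (depending on $R$), and put $\delta=1/M$. For $0\le j<M$ and $1\le l\le R$ there is a closed subspace of $\mathcal S_{j\delta}$, of codimension at most $N_{j,l}$, on which*

$$|z|_{(j+1)\delta}\le C_1e^{-l}\|z\|_Z.$$

*Moreover,*

$$\sum_jN_{j,l}\le\big(nc_n\mathcal E\,l^{n-1}+C_1\big)M^n .$$

*Proof.* The constants $C$ do not depend on $R,M,j,l$.

*Step 1: reduction to a thin layer.* Let $t=j\delta$. Let $\chi$ be the piecewise linear function of $h$ that rises from $0$ at $h=t+(1-\theta)\delta$ to $1$ at $h=t+\delta$. For $z\in\mathcal S_t$ we have $\chi w\in W_0$ and $\nabla\cdot(\chi w)=w\cdot\nabla\chi$. Testing with $\chi v$ gives

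$$\int\mathsf T(\chi z):\nabla v=\int(w\otimes\nabla\chi):\nabla v-\int(\mathsf Tz\,\nabla\chi)\cdot v,\qquad v\in W_0.$$

By Lemma 2.1,

$$
|z|_{t+\delta}\le C\big\||\nabla\chi|\,w\big\|_{L^2}+C\sup_{\|v\|_{W_0}\le1}\Big|\int(\mathsf Tz\,\nabla\chi)\cdot v\Big|.\tag{3.1}
$$

Put $m=\lceil e^R\rceil$. Choose finitely many disjoint open cubes $B_i\Subset\Omega$, on each of which $h$ is affine and nonconstant, with $\nabla h$ parallel to an edge. Choose also open cubes $B_i'\Subset B_i$. We can do this so that the compact set

$$\mathcal N=\overline{\{x\in\Omega:\nabla h\ne0\}}\setminus\bigcup_iB_i'$$

has measure less than $m^{-n}$.

Take a grid of closed cubes of diameter $\theta\delta/\mathrm{Lip}(h)$, and keep those that meet $\{x\in\Omega:\nabla\chi\ne0\}$. They lie in $\{t+(1-2\theta)\delta\le h\le t+2\delta\}$, and each grid cube is kept for at most three values of $j$. Call a kept cube *good* if it lies in some $B_i'$. Every other kept cube meets $\mathcal N$, and we divide it into $m^n$ equal cubes. For large $M$, the number of resulting cubes $Q$, summed over $j$, is at most $CM^n$.

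Let $w\mapsto\tilde w$ be a bounded linear extension to $\mathbf H^1(\mathbb R^n)$. On each $Q$ we impose the $2n$ linear conditions

$$\int_Q\tilde w=0,\qquad\int_{Q\cap\Omega}\mathsf Tz\,\nabla\chi=0 .$$

Apply Poincaré's inequality on each $Q$ to $\tilde w$ and to $\tilde v$ in (3.1). Since $|\nabla\chi|\le C/\delta$, we get

$$
|z|_{t+\delta}^2\le C\sum_{Q\text{ good}}\int_Q\big(|\nabla w|^2+q^2\big)+Ce^{-2R}\|z\|_Z^2.\tag{3.2}
$$

*Step 2: the good cubes.* Write one of the $B_i$ as $B=(0,a)^n$, with $h=h_0+\mu x_n$ and $\mu>0$. Let $x_n=y_0$ be the level $h=t$. For large $M$, the cube $B'$ contains good cubes only if $0<y_0<a$. This happens for at most $\mu aM+1$ values of $j$.

Take $\zeta\in C_0^\infty(B)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B'$. Regard $\zeta z$ as $a$-periodic in $x'=(x_1,\dots,x_{n-1})$. For $x_n>y_0$ it solves the Stokes system with force and divergence

$$q\nabla\zeta-2\nabla\zeta\cdot\nabla w-w\Delta\zeta\in\mathbf L^2,\qquad w\cdot\nabla\zeta\in H^1.$$

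These expressions are defined for all $x_n$. Solve the system with these data by Fourier transform in $x_n$ for the nonzero modes in $x'$, and by integration from $x_n=a$ for the zero mode. We obtain $z^1=(w^1,q^1)$, linear in $z$, with norm at most $C_R\|z\|_Z$ in $\mathbf H^2\times H^1$ on $\{x_n>0\}$. Its contribution to (3.2) is therefore at most $C_R\,\delta\|z\|_Z^2$.

The remainder $z^2=\zeta z-z^1$ is a homogeneous Stokes solution of finite energy for $s=x_n-y_0>0$, with no zero mode. With $d=(i\xi,-|\xi|)$, its modes are

$$\hat w^2(s)=\Big(\hat w^2(0)+\frac{s}{|\xi|}\big(d\cdot\hat w^2(0)\big)d\Big)e^{-|\xi|s},\qquad\hat q^2(s)=-2\big(d\cdot\hat w^2(0)\big)e^{-|\xi|s}.$$

We impose $\hat w^2(0)=0$ for

$$0<|\xi|\le\Lambda:=\frac{l\mu M}{1-3\theta}.$$

These are $(1+o(1))\,nc_n(a\Lambda)^{n-1}$ real conditions.

The good cubes lie in $s\ge s_0=(1-2\theta)\delta/\mu$, and $(1-\theta)\Lambda s_0\ge l$. Also, $|\xi||\hat w^2(0)|^2$ is bounded by the energy of the mode. Let $\Pi$ be the projection onto $|\xi|>\Lambda$. The explicit formulas then give

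$$\int_{s>s_0}\big(|\nabla w^2|^2+|q^2|^2\big)\le Ce^{-2l}\|\Pi\nabla w^2\|^2_{L^2(s>0)}.$$

Now $\nabla w^2-\zeta\nabla w$ has $H^1$ norm at most $C_R\|z\|_Z$. Hence

$$\|\Pi\nabla w^2\|_{L^2(s>0)}\le\|\nabla w\|_{L^2(B)}+C_R\Lambda^{-1}\|z\|_Z.$$

Summing over the disjoint cubes $B_i$ and taking $M$ large, we obtain the required estimate from (3.2). The number of conditions imposed in $B$, summed over $j$, is at most

$$(1+o(1))\,nc_n\Big(\frac l{1-3\theta}\Big)^{n-1}\mu^na^nM^n .$$

Since $\mu^na^n=\int_B|\nabla h|^n$, the bound on the codimensions follows. ∎

We now pass to the nonlinear system.

**Theorem 3.1.** *Let $X$ be a bounded subset of $\mathbf H^1(\Omega)\times L^2(\Omega)$. Suppose that the difference of any two of its elements solves (2.1), with $a_1,a_2$ in a fixed bounded subset of $\mathbf H^1(\Omega)$. If $K$ is a measurable set or a finite union of cross sections, and $\overline K\cap\overline\Gamma_{in}=\emptyset$, then*

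$$\overline{\mathrm e}(X,L^2(K))\le c_n\,\mathrm{cap}(K).$$

*In particular, this holds for $X^0_\rho$, for $X_\rho^1$, and for every $\mathbf H^1$-bounded set of weak solutions of (1.1) with arbitrary inflows.*

*Proof.* The identity map from $(\mathcal S_{j\delta},\|\cdot\|_Z)$ to $(Z,|\cdot|_{(j+1)\delta})$ is a contraction. By Lemma 3.1 and the min-max principle, it has at most $N_{j,l}$ singular values above $C_1e^{-l}$. Put $r=C_1e^{-R}$. A singular value $\sigma>r$ exceeds at least $\log(\sigma/r)$ of the numbers $C_1e^{-l}$, $1\le l\le R$. By Lemma 2.2 iii), the image of the unit ball is covered by at most $e^{L_j}$ balls of radius $2r$, where

$$L_j=\sum_{l=1}^RN_{j,l}+2N_{j,R},\qquad\sum_jL_j\le(c_n\mathcal ER^n+CR^{n-1})M^n .$$

Let $Y\subset X$ have diameter at most $d$ for $|\cdot|_{j\delta}$, and fix $z_0\in Y$. For $z\in Y$, choose $z'=(w',q')\in Z$ with $z'=z-z_0$ in $\Omega_{j\delta}$ and $\|z'\|_Z\le d$. With the coefficients corresponding to $z-z_0$, put

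$$F=a_1\cdot\nabla w'+w'\cdot\nabla a_2 .$$

By the Hölder and Sobolev inequalities, $\|F\|_{L^{3/2}}\le Cd$. Moreover, $z'+\mathcal GF$ belongs to $\mathcal S_{j\delta}$ and has norm at most $Cd$.

Since $\mathcal G$ is compact, all the elements $\mathcal GF$ lie in at most $e^{b_R}$ balls of radius $e^{-R}d$, where $b_R$ does not depend on $M$, $j$ or $d$. Classify $z$ by a ball containing $z'+\mathcal GF$ and a ball containing $\mathcal GF$. This splits $Y$ into at most $e^{L_j+b_R}$ sets, each of diameter at most $C_2e^{-R}d$ for $|\cdot|_{(j+1)\delta}$. The constant $C_2$ does not depend on $R$.

After $M$ steps, $X$ is covered by at most $\exp(\sum_jL_j+Mb_R)$ sets of diameter at most $C(C_2e^{-R})^M$ for $|\cdot|_1$. This seminorm controls the norm of $L^2(K)$. Letting $M\to\infty$, with $R>\log C_2$ fixed, gives

$$\overline{\mathrm e}(X,L^2(K))\le\frac{c_n\mathcal ER^n+CR^{n-1}}{(R-\log C_2)^n}.$$

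Finally, let $R\to\infty$ and then $\mathcal E\to\mathrm{cap}(K)$. ∎

## 4 Lower bound for the state equation

In this section $u_0$ is any nondegenerate field, not necessarily a solution, and $y$ denotes the distance to $\partial\Omega$. A point of $\overline\Omega$ is *regular* if $u_0$ is $C^\infty$ near it, up to the boundary. For a boundary point we also require that $\partial\Omega$ be $C^\infty$ nearby and carry only one type of condition, Dirichlet or do-nothing.

**Definition 4.1.** Let $\zeta\in C^\infty(\overline\Omega)$, and put $G=\operatorname{supp}\zeta$ and $E=\operatorname{supp}\nabla\zeta$. Let $\Gamma\subset\Gamma_{in}$ be open and nonempty, and let $\phi$ be smooth near $G$. The triple $(\zeta,\Gamma,\phi)$ is *admissible* if:

- all points of $G$ are regular, and (2.3) holds on $G$;
- $\partial_y\phi>0$ on $G\cap\partial\Omega$;
- $\zeta=1$ and $\phi=0$ on $\Gamma$.

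We then write $P=\max_G\phi$.

We start with a Stokes estimate in the half-space $\{y>0\}$. Below, the dot product of complex vectors is bilinear.

**Lemma 4.1.** *Fix $\kappa\in(0,1/4)$, and let $\alpha=(\alpha',\beta)$ range over a compact subset of $\{\beta>0\}$. Put $\nabla_\alpha=\nabla-\alpha$ and $\Delta_\alpha=\nabla_\alpha\cdot\nabla_\alpha$. If $L\ge1$ and $(v,r)$ is smooth with compact support in $\mathbb R^{n-1}\times[0,L]$, then*

$$\|v\|_{H^3}+\|r\|_{H^2}\le CL^2\big(\|\Delta_\alpha v-\nabla_\alpha r\|_{H^1}+\|\Delta_\alpha r\|_{L^2}+\|\nabla_\alpha\cdot v\|_{H^2}+B\big).$$

*Here $B$ may be either of the quantities*

$$\|\Pi v\|_{H^{5/2}(y=0)},\qquad\|(\partial_y-\beta)v-re_n\|_{H^{3/2}(y=0)},$$

*where $\Pi$ is the projection onto tangential frequencies $|\xi|>(1-\kappa)\beta$.*

*Proof.* Take the Fourier transform in $x'$. Let $\lambda^2=(\xi+i\alpha')\cdot(\xi+i\alpha')$ with $\operatorname{Re}\lambda\ge0$. Then

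$$|\xi|^2-|\alpha'|^2\le(\operatorname{Re}\lambda)^2\le|\xi|^2 .$$

With $D=\partial_y-\beta+\lambda$ and $d=(i\xi-\alpha',-\lambda)$, we have

$$\nabla_\alpha=d+e_nD,\qquad d\cdot d=0,\qquad\Delta_\alpha=(D-2\lambda)D.$$

Put $\|u\|_{(k)}=\sum_{j\le k}\langle\xi\rangle^{k-j}\|\partial_y^ju\|_{L^2(0,\infty)}$. We use two estimates for functions $u$ supported in $[0,L]$. Integration from $y=L$ gives

$$
\|u\|_{(k+1)}\le C\|(\partial_y-\mu)u\|_{(k)}\qquad\text{if }\operatorname{Re}\mu\ge c\langle\xi\rangle,\ |\mu|\le C\langle\xi\rangle.\tag{4.1}
$$

We also have

$$
\|u\|_{(k+1)}\le CL\big(\|Du\|_{(k)}+\langle\xi\rangle^{k+1/2}|u(0)|\big).\tag{4.2}
$$

For large $|\xi|$, (4.2) follows by integration from $y=0$, since $\operatorname{Re}(\beta-\lambda)\le-c\langle\xi\rangle$. For bounded $\xi$, integrate from $0$ or from $L$ according to the sign of $\operatorname{Re}(\beta-\lambda)$.

If $\operatorname{Re}\lambda\le(1-\kappa)\beta$, then $\xi$ is bounded and (4.1) applies to both factors of $\Delta_\alpha$. We estimate first $r$ and then $v$, and no boundary term is needed.

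Otherwise $|\xi|>(1-\kappa)\beta$ and $\operatorname{Re}\lambda\ge c\langle\xi\rangle$. The field $m=Dv+\frac r{2\lambda}d$ satisfies

$$(D-2\lambda)m=\Delta_\alpha v-\nabla_\alpha r+\Big(e_n+\frac d{2\lambda}\Big)Dr .$$

So (4.1) bounds $\|Dr\|_{(1)}$, and then $\|m\|_{(2)}$, by the interior data. Next,

$$\nabla_\alpha\cdot v=d\cdot v+m_n+\tfrac12r .$$

In the Dirichlet case this determines $r(0)$ from $v(0)$. In the other case, put

$$k=(\partial_y-\beta)v-re_n=m-\tfrac r{2\lambda}d-\lambda v-re_n.$$

Then

$$\tfrac32\lambda r=d\cdot k-d\cdot m+\lambda(\nabla_\alpha\cdot v-m_n),$$

which determines $r(0)$, and the formula for $k$ then determines $v(0)$.

In both cases the trace inequality bounds $\langle\xi\rangle^{3/2}|r(0)|+\langle\xi\rangle^{5/2}|v(0)|$ by the data. Apply (4.2) to $r$, and then to $v$ using $Dv=m-\frac r{2\lambda}d$. Integrating the squares in $\xi$ completes the proof. ∎

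Fix an admissible triple. We now define spaces of inflows of low frequency. Choose finitely many disjoint coordinate patches in $\Gamma$. In the $i$-th patch take a cube $Q_i$ and a cutoff $\theta_i$, supported in the patch and equal to $1$ on $Q_i$. Let $\mathcal B_\tau$ be the space of real vector fields

$$b=\sum_i\theta_i\sum_kb_{i,k}e^{ik\cdot x'},$$

where $k$ runs over those points of the dual lattice of $Q_i$ for which

$$|\nabla_s(k\cdot x')|\le(1-3\kappa)\,\tau\,\partial_y\phi\quad\text{throughout the patch}.$$

These spaces increase with $\tau$. The norm $|b|=\|b\|_{L^2(\Gamma)}$ is equivalent to the Euclidean norm of the coefficients, uniformly in $\tau$, and $\|b\|_{H^m}\le C_m\tau^m|b|$ for $\tau\ge1$. Counting lattice points gives $\dim\mathcal B_\tau\sim A\tau^{n-1}$.

Take $\kappa$ small, the patches small and nearly isometric, and the cubes $Q_i$ nearly exhausting $\Gamma$. Then $A$ is as close as we wish to

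$$nc_n\int_\Gamma(\partial_y\phi)^{n-1}\,ds.\tag{4.3}$$

**Lemma 4.2.** *Let $a_1,a_2$ be bounded in $C^2$ near $G$. There is $\tau_0$, depending on them only through this bound, with the following property. If $\tau\ge\tau_0$ and $(w,q)$ solves (2.1), is smooth near $G$, and has inflow $b\in\mathcal B_\tau$, then*

$$|b|\le\tau^2e^{\tau P}\big(\|w\|_{H^2(E)}+\|q\|_{H^1(E)}\big).$$

*Proof.* Write $\|u\|_k=\sum_{|\gamma|\le k}\tau^{-|\gamma|}\|\partial^\gamma u\|_{L^2(\Omega)}$, $\nabla_\phi=\tau^{-1}\nabla-\nabla\phi$ and $\Delta_\phi=\nabla_\phi\cdot\nabla_\phi$. Put

$$(v,r)=e^{\tau\phi}\zeta\,(w,\tau^{-1}q),\qquad N=\|v\|_2+\|r\|_1,\qquad Y=e^{\tau P}\big(\|w\|_{H^2(E)}+\|q\|_{H^1(E)}\big).$$

Since $\nabla\cdot w=0$, we have

$$\Delta q=-\partial_i(a_1+a_2)_j\,\partial_jw_i-w\cdot\nabla(\nabla\cdot a_2),$$

which is of first order in $w$. Therefore

$$
\Delta_\phi v-\nabla_\phi r=\tau^{-1}A_1v+F_1,\qquad\Delta_\phi r=\tau^{-2}A_2v+F_2,\qquad\nabla_\phi\cdot v=F_3.\tag{4.4}
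$$

Here $A_1,A_2$ are first order operators in $\nabla_\phi$, with coefficients bounded in $C^1$ and $C^0$ respectively. The terms $F_i$ come from $\nabla\zeta$ and satisfy $\|F_1\|_1+\|F_2\|_0+\|F_3\|_2\le CY$.

On the Dirichlet boundary, $v=b$. On the outlet, $(\nabla y\cdot\nabla_\phi)v-r\nabla y$ is the trace of a field whose norm $\|\cdot\|_2$ is at most $CY$.

*Step 1: near the boundary.* Let $\vartheta\in C_0^\infty(-1,1)$ equal $1$ on $[-\frac12,\frac12]$. Put

$$L=\log^2\tau,\qquad s=\kappa\min_{G\cap\partial\Omega}\partial_y\phi,\qquad\psi=\phi-sy,\qquad(v',r')=e^{-s\tau y}\vartheta(\tau y/L)\,(v,r).$$

This pair satisfies (4.4) and the same boundary conditions, with $\psi$ in place of $\phi$. The commutators with $\vartheta$ are supported in $\tau y\ge L/2$, so they add at most $Ce^{-sL/2}N$ to the norms of the $F_i$.

Cover its support by balls of radius comparable to $\tau^{-1/2}$, with bounded overlap and centres $x_j\in\partial\Omega$. Take a partition of unity $\chi_j$ at this scale. In each ball, flatten the boundary as a graph over its tangent plane at $x_j$, and dilate by $\tau$.

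The operators then differ from those of Lemma 4.1, with $\alpha=\nabla\psi(x_j)$, by operators of the same orders whose coefficients are $O(\tau^{-1/2})$ in $C^2$. The commutators with $\chi_j$ obey the same bound.

Moreover, $(1-\kappa)\beta\ge(1-2\kappa)\partial_y\phi(x_j)$. The phases in $\chi_jb$ have gradients at most $(1-3\kappa)\partial_y\phi(x_j)+O(\tau^{-1/2})$ in the new variables. Repeated integration by parts thus gives

$$\|\Pi(\chi_jb)\|_{H^{5/2}}=O(\tau^{-\infty})|b|,$$

and we also have $|b|\le C\tau^{1/2}\|v'\|_1$.

Apply Lemma 4.1 to each $\chi_j(v',r')$ and sum the squares. Since $L^2\tau^{-1/2}\to0$, all these errors and the terms $A_iv'$ are absorbed. We obtain

$$\|v'\|_3+\|r'\|_2\le CL^2\big(Y+e^{-sL/2}N\big).$$

Let $N'$ be the quantity $\|v\|_2+\|r\|_2$ computed on $\{y<1/\tau\}$. It follows that

$$N'\le CL^2\big(Y+e^{-sL/2}N\big).\tag{4.5}$$

*Step 2: in the interior.* Apply Lemma 2.3 to $(1-\vartheta(\tau y))\zeta q$ and to $(1-\vartheta(\tau y))\zeta w$. By (4.4),

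$$\|r\|_2\le C\tau^{1/2}\big(\tau^{-2}\|v\|_1+Y+N'\big),\qquad\|v\|_2\le C\tau^{1/2}\big(\|r\|_1+\tau^{-1}\|v\|_1+Y+N'\big).$$

Hence $N\le C\tau(Y+N')$ for large $\tau$. Since $e^{-sL/2}=O(\tau^{-\infty})$, (4.5) gives $N\le C\tau L^2Y$. Finally, $|b|\le C\tau^{1/2}N\le\tau^2Y$. ∎

**Theorem 4.1.** *Let $(\zeta,\Gamma,\phi)$ be admissible, let $\iota\in\{0,1\}$, and let $\eta,\rho>0$ be small. There is a set $X_0\subset X^\iota_\rho$, with inflows supported in $\Gamma$, such that*

$$\underline{\mathrm e}(X_0,L^2(E'))\ge(1-\eta)\,\frac{c_n}{P^{n-1}}\int_\Gamma(\partial_y\phi)^{n-1}\,ds$$

*for every neighbourhood $E'$ of $E$ in $\overline\Omega$. The set $X_0$ is bounded in $C^\infty$ near each regular point. It can be taken arbitrarily small in $C^1$ on a given compact set of regular points.*

*Proof.* Let $X_0$ consist of the small solutions of (2.2) with inflows in

$$\bigcup_{\tau\ge1}\big\{b\in\mathcal B_\tau:|b|\le\varepsilon_0e^{-\sqrt\tau}\big\}.$$

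These inflows are $O(\varepsilon_0)$ in every $H^m$. For small $\varepsilon_0$, the inclusion in $X^\iota_\rho$ and the last two assertions follow from local regularity for the Stokes system [ADN64], the usual bootstrap, and interpolation.

Let $d_E$ be the pseudometric given by $\|w\|_{H^2(E)}+\|q\|_{H^1(E)}$. Fix $P'>P$ and $0<A'<A$, and apply Lemma 4.2 to differences. There is $\tau_0$ such that, for $\tau\ge\tau_0$, we have $\dim\mathcal B_\tau\ge A'\tau^{n-1}$, and two elements of $X_0$ whose inflows differ by $b\in\mathcal B_\tau$ are at distance

$$d_E\ge e^{-P'\tau}|b|.\tag{4.6}$$

Choose orthonormal fields $b_j\in\mathcal B_{\tau_j}$, where $\tau_j=\max\{\tau_0,(j/A')^{1/(n-1)}\}$. Put $t=\log(1/\varepsilon)$ and $k=\lfloor A'(t/P')^{n-1}\rfloor$. Consider the inflows

$$\sum_{j\le k}x_jb_j,\qquad x_j\in3\varepsilon e^{P'\tau_j}\mathbb Z\cap\big[0,e^{-t^{2/3}}\big].$$

For large $t$ their solutions belong to $X_0$. If $j$ is the last index at which two of these inflows differ, their difference lies in $\mathcal B_{\tau_j}$ and has norm at least $3\varepsilon e^{P'\tau_j}$. By (4.6), the solutions are $3\varepsilon$-separated. Therefore

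$$H_\varepsilon(X_0,d_E)\ge\sum_{j\le k}\big(t-P'\tau_j-t^{2/3}-\log3\big)=\frac{A'}{nP'^{\,n-1}}\,t^n+o(t^n).$$

Cover $E$ by finitely many balls or boundary patches in $E'$ on which $X_0$ is bounded in $C^\infty$. On each of them, differences satisfy $\|w\|_{H^2}\le C_\theta\|w\|_{L^2}^\theta$ for every $\theta<1$, by interpolation. They also satisfy $\|\nabla q\|_{L^2}\le C\|w\|_{H^2}$, by (2.1). Lemma 2.2 ii), with $\ell$ given by the mean pressures on the patches, yields

$$\underline{\mathrm e}(X_0,L^2(E'))\ge\underline{\mathrm e}(X_0,d_E).$$

We conclude by letting $P'\to P$ and $A'\to A$, and using (4.3). ∎

## 5 Entropy results for the optimal control problem

From now on $u_0$ is a nondegenerate weak solution of (1.1), $\rho>0$ is small, and $\iota\in\{0,1\}$. We first show that one section is as informative as the volume behind it.

**Lemma 5.1.** *Let $s_1$ be smooth up to its boundary, and let $X_0\subset X^\iota_\rho$ be bounded in $C^\infty$ near $\overline s_1$. Then $\underline{\mathrm e}(X_0,L^2(\Omega^+))\le\underline{\mathrm e}(X_0,L^2(s_1))$.*

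*Proof.* Let $F(w)$ be the sum of the convective terms in (2.2), and let $w=w_1-w_2$ be a difference of two elements. We apply Lemma 2.1 in $\Omega^+$, with inlet $s_1$, after lifting $w|_{s_1}\in\mathbf H_0^1(s_1)$. Approximate the compact solution operator by one of finite rank. For each $\eta>0$ we obtain a bounded linear map $\ell:\mathbf L^{3/2}(\Omega^+)\to\mathbb R^N$ such that

$$\|w\|_{H^1(\Omega^+)}\le C\|w\|_{H^1(s_1)}+\eta\|F(w_1)-F(w_2)\|_{L^{3/2}(\Omega^+)}+|\ell F(w_1)-\ell F(w_2)| .$$

The middle term is at most $C\eta\|w\|_{H^1(\Omega^+)}$, and is absorbed for small $\eta$. By interpolation, $\|w\|_{H^1(s_1)}\le C_\theta\|w\|^\theta_{L^2(s_1)}$ for every $\theta<1$. Now apply Lemma 2.2 ii). ∎

**Theorem 5.1.** *Let $n=2$. Assume that $\partial\Omega$ is piecewise $C^\infty$, that its three parts are finite unions of arcs, and that $u_0$ is $C^\infty$ on $\overline\Omega$ outside finitely many boundary points. If $\Omega_{part}$ consists of sections, assume that $\overline s_1$ is a $C^\infty$ arc of regular points. Then*

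$$H_\varepsilon\big(X^\iota_\rho,L^2(\Omega_{part})\big)\sim\frac1\pi\,\mathrm{cap}(\Omega_{part})\log^2\frac1\varepsilon .$$

*Proof.* By Theorem 3.1, only the lower bound is needed. Let $\omega=\Omega_{part}$ in the case of subdomains, and $\omega=\Omega^+$ in the case of sections. Fix a small $\eta>0$.

For a smoothly bounded compact set $K\subset\omega$, let $h$ minimize $I=\int_\Omega|\nabla h|^2$ among the $H^1$ functions with $h=0$ on $\Gamma_{in}$ and $h=1$ on $K$. As $K$ exhausts $\omega$, a weak limit of these potentials equals $1$ on $\omega$ and has zero trace on $\Gamma_{in}$.

Since the sets involved are Lipschitz, the quasicontinuous representative of an extension of this limit takes these values quasi-everywhere on $\overline\omega$ and $\overline\Gamma_{in}$. It is therefore an $H^1$ limit of smooth functions with the same values [AH96, Theorem 9.1.3]. Thus we can fix $K$ with $I\ge\mathrm{cap}(\omega)-\eta$.

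Let $\mathcal F$ be the finite set of corners, endpoints of the arcs, and singular points of $u_0$. Let $\Omega'$ be the union of the components of $\Omega\setminus K$ that touch $\Gamma_{in}$. In each of them $h$ is harmonic and nonconstant, with $0<h<1$, and it satisfies the Neumann condition on the wall and the outlet.

By Hopf's lemma, $\partial_yh>0$ on $\Gamma_{in}\setminus\mathcal F$. Green's formula, with logarithmic cutoffs at $\mathcal F$, gives $\int_{\Gamma_{in}}\partial_yh=I$. Choose a finite union of open arcs $\Gamma\Subset\Gamma_{in}\setminus\mathcal F$ with $\int_\Gamma\partial_yh\ge I-\eta$.

The zeros of $\nabla h$ are isolated in $\overline{\Omega'}\setminus(\mathcal F\cup K)$. At the boundary this follows from conformal flattening and reflection. Remove small discs around $\mathcal F$, and then small discs around the finitely many zeros that remain. Points have zero capacity, so the union $U$ of these discs can be taken away from $\overline\Gamma$ and with capacity less than $\eta$ relative to $\Gamma$.

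Choose $\zeta$ equal to $1$ on $\overline\Gamma$, supported in $\overline{\Omega'}$ away from $K$, $\mathcal F$ and the zeros of $\nabla h$, and with $E\subset\omega\cup U$. Let $\phi_1$ solve

$$\Delta\phi_1=1\text{ in }\Omega,\qquad\phi_1=0\text{ on }\Gamma_{in},\qquad\partial_y\phi_1=1\text{ on }\Gamma_{wall}\cup\Gamma_{out}.$$

It is smooth outside $\mathcal F$. For small $\gamma>0$ and $\phi=h+\gamma\phi_1$, the triple $(\zeta,\Gamma,\phi)$ is admissible, with $P\le1+\eta$ and $\int_\Gamma\partial_y\phi\ge I-2\eta$.

Let $X_0$ be given by Theorem 4.1. Its inflows are supported in $\Gamma$. So Theorem 3.1, with $\Gamma$ as the inlet and the rest of $\Gamma_{in}$ added to the wall, gives $\overline{\mathrm e}(X_0,L^2(U\cap\Omega))\le c_2\eta$. By Lemma 2.2 i),

$$\underline{\mathrm e}(X_0,L^2(\omega))\ge\frac{1-\eta}{1+\eta}\,c_2\big(\mathrm{cap}(\omega)-3\eta\big)-c_2\eta .$$

In the case of sections, apply Lemma 5.1. Then let $\eta\to0$. ∎

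We now take $n=3$, with $\Omega_{part}$ a union of sections. We say that the first segment is a *smooth tube* if there are a bounded smooth domain $\Sigma\subset\mathbb R^2$ and a $C^\infty$ diffeomorphism $\Theta$, defined on a neighbourhood $O$ of $\overline\Sigma\times[0,1]$, such that

$$\Theta^{-1}(\Omega)=O\cap(\Sigma\times(0,\infty)),\quad\Gamma_{in}=\Theta(\Sigma\times\{0\}),\quad s_1=\Theta(\Sigma\times\{1\}),\quad\Gamma_{out}\cap\Theta(O)=\emptyset.$$

It is a *conformal cylinder* if, in addition, the Euclidean metric in these coordinates is conformal to a product $g_\Sigma+dx_3^2$. The rest of the vessel is only assumed to be Lipschitz.

**Theorem 5.2.** *Let $n=3$, let the first segment be a smooth tube, and let $u_0\in C^\infty(\overline\Omega\cap\Theta(O))$. Then*

$$0<\underline{\mathrm e}\big(X^\iota_\rho,L^2(\Omega_{part})\big)\le\overline{\mathrm e}\big(X^\iota_\rho,L^2(\Omega_{part})\big)\le\frac{\mathrm{cap}(\Omega_{part})}{4\pi}.$$

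*If the segment is a conformal cylinder, then $\mathrm{cap}(\Omega_{part})=\mathrm{area}(\Sigma,g_\Sigma)$ and*

$$H_\varepsilon\big(X^\iota_\rho,L^2(\Omega_{part})\big)\sim\frac1{4\pi}\,\mathrm{cap}(\Omega_{part})\log^3\frac1\varepsilon .$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound we work in the coordinates $\Theta$, and we first remove the edge at the inlet.

Let $\varrho\in C^\infty(\overline\Sigma)$ be positive in $\Sigma$ and vanish on $\partial\Sigma$, with nonzero differential there. For small $\eta$, put $t=x_3+\eta$. Round the corner of the quadrant $\{\varrho>0,\ t>0\}$ inside the square $[0,\eta/2]^2$, keeping the region convex. Add to $\Omega$ the points with $x_3\le0$ whose coordinates $(\varrho,t)$ lie in this region, and call the resulting domain $\tilde\Omega$. Its inlet is $\Gamma=\{t=0,\ \varrho>\eta\}$, and the rest of its new boundary is wall. Extend $u_0$ smoothly across $\Gamma_{in}$, independently of $\eta$.

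For small $\eta$, the field $u_0$ is nondegenerate in $\tilde\Omega$. Otherwise there would be solutions $w_\eta$ of the homogeneous linear problem, of unit $H^1$ norm, along a sequence $\eta\to0$. Extend them by zero to a fixed longer tube. Any weak limit vanishes outside $\Omega$ and solves the homogeneous problem in $\Omega$, so it is zero. Hence $w_\eta\to0$ in $L^4$. Testing the equation with $w_\eta$ then gives $\nabla w_\eta\to0$ in $L^2$, a contradiction.

Let $\zeta$ equal $1$ for $x_3\le1+\eta/2$, and vanish for $x_3\ge1+\eta$ and in the rest of the vessel. Suppose that $(\zeta,\Gamma,\phi)$ is admissible in $\tilde\Omega$. The solutions given by Theorem 4.1 can be taken small in $C^1(\overline\Gamma_{in})$, so their restrictions to $\Omega$ belong to $X^\iota_\rho$. By Lemma 5.1,

$$
\underline{\mathrm e}\big(X^\iota_\rho,L^2(\Omega_{part})\big)\ge\frac{c_3}{P^2}\int_\Gamma(\partial_y\phi)^2\,ds.\tag{5.1}
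$$

For a general tube, close $\tilde\Omega$ smoothly just beyond $x_3=1+2\eta$. In the resulting smooth domain there is a smooth function $\psi_0$, positive inside and zero on the boundary, whose gradient vanishes only in a prescribed ball beyond $\operatorname{supp}\zeta$. This is the lemma of Fursikov and Imanuvilov [C07, Lemma 2.68]. For large $\mu$, the weight $\phi=e^{\mu\psi_0}-1$ is admissible, and (5.1) is positive.

For a conformal cylinder, take

$$\phi=t+\gamma t^2+\gamma^2t\varrho .$$

In the product metric, its gradient is $\partial_t+O(\gamma)$ and its Hessian is $2\gamma\,dt^2+O(\gamma^2)$. So (2.3) holds for small $\gamma>0$. The inner normal has the form $\mu_1\nabla\varrho+\mu_2\partial_t$ with $\mu_1,\mu_2\ge0$, and the derivative of $\phi$ along it is

$$\mu_1\gamma^2t|\nabla\varrho|^2+\mu_2(1+2\gamma t+\gamma^2\varrho)>0 .$$

The triple is therefore admissible. The integral in (5.1) is conformally invariant. As $\gamma\to0$ and then $\eta\to0$, the right side of (5.1) tends to $c_3\,\mathrm{area}(\Sigma,g_\Sigma)$.

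On the other hand, the test function equal to $x_3$ before $s_1$ and to $1$ on $\Omega^+$ shows that $\mathrm{cap}(\Omega_{part})\le\mathrm{area}(\Sigma,g_\Sigma)$. Together with Theorem 3.1, this proves both equalities. ∎

**Remark 5.1.** The following segments are conformal cylinders.

- A straight segment of length $d$ with perpendicular ends has $\mathrm{cap}=|s_1|/d^2$.
- A cone of solid angle $S$, cut by spheres of radii $r_0$ and $r_1$ about its vertex, has $\mathrm{cap}=S/\log^2(r_1/r_0)$.
- A circular bend of angle $\vartheta_0$ has $\mathrm{cap}=\vartheta_0^{-2}\int_{s_1}r^{-2}\,ds$, where $r$ is the distance to the axis of the bend.

More generally, suppose that the first segment lies between the planes $x_n=0$ and $x_n=d$, which contain its ends, and that its slices have measure $a(t)$. Test functions of $x_n$ give

$$\mathrm{cap}(\Omega_{part})\le\Big(\int_0^da(t)^{-1/(n-1)}\,dt\Big)^{1-n}.$$

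With Theorem 3.1, this bounds the information that can cross a stenosis.

Lastly, we return to problem $(P)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the derivative at $u_0$ of the map $g\mapsto u|_{\Omega_{part}}$, from $\mathbf H^1_0(\Gamma_{in})$ to $\mathbf L^2(\Omega_{part})$.

Take $\beta_1=1$, suppose that $u_0|_{\Gamma_{in}}\in\mathbf H^1_0(\Gamma_{in})$, and regard $J$ as a function on $u_0+X^1_\rho$. Call a finite subset $\mathcal D$ of this branch *$\varepsilon$-universal* if

$$\min_{\mathcal D}J^{1/2}\le\inf_{u_0+X^1_\rho}J^{1/2}+\varepsilon\qquad\text{for all }u_d\in\mathbf L^2(\Omega_{part})\text{ and all }\beta_2,\beta_3\in[0,1].$$

**Theorem 5.3.** *Assume the hypotheses of Theorem 5.1, or those of Theorem 5.2 with a conformal cylinder. Write $\mathrm{cap}=\mathrm{cap}(\Omega_{part})$.*

i) *As $k\to\infty$,*

$$\log\frac1{\sigma_k}\sim\frac{\pi k}{2\,\mathrm{cap}}\quad(n=2),\qquad\log\frac1{\sigma_k}\sim\Big(\frac{4\pi k}{3\,\mathrm{cap}}\Big)^{1/2}\quad(n=3).$$

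ii) *The logarithm of the least cardinality of an $\varepsilon$-universal set is asymptotic to $c_n\,\mathrm{cap}\,\log^n(1/\varepsilon)$.*

*Proof.* i) Put $N(t)=\#\{k:\sigma_k>e^{-t}\}$ and

$$I(t)=\int_{-\infty}^tN(t')\,dt'=\sum_k\log_+(\sigma_ke^t).$$

The data of $X^0_\rho$ form an ellipsoid with semiaxes $\rho\sigma_k$. Comparison of volumes and Lemma 2.2 iii) place its entropy at $\varepsilon=e^{-t}$ between $I(t-C)$ and $I(t+C)$. Hence $I(t)\sim c_n\mathrm{cap}\,t^n$.

The capacity is positive, by Poincaré's inequality and the trace inequality. Since $N$ is monotone, the relation may be differentiated, giving $N(t)\sim nc_n\mathrm{cap}\,t^{n-1}$. Inverting it proves i).

ii) Split the branch into sets of diameter at most $\varepsilon/3$ in $L^2(\Omega_{part})$, on which $\|g\|_{L^2}$ and $\|\nabla_sg\|_{L^2}$ each vary by at most $\varepsilon/3$. The last two requirements add only $O(\log(1/\varepsilon))$ to the entropy. By the triangle inequality, one state from each set forms an $\varepsilon$-universal set.

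Conversely, taking $\beta_2=\beta_3=0$ and exact data shows that every $\varepsilon$-universal set is an $\varepsilon$-net of the branch in $L^2(\Omega_{part})$. The claim now follows from Theorems 5.1 and 5.2. ∎

**Remark 5.2.** All limits are taken with $\nu$ fixed. The constant in (1.2) does not depend on the viscosity, but we make no claim that the convergence is uniform as $\nu\to0$.
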